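# Exact Termination of the Dual Parameterization Algorithm After Polynomially Many Exchanges for Randomly Perturbed Smooth Semi-infinite Programs

Claude

*Autonomous unpublished manuscript*

**Abstract**—The algorithm of Ho, Ling, Liu, Tam and Teo solves a strictly convex quadratic semi-infinite program by exchanging one index point at a time and then running one local search. Its output was proved to be exact under a finiteness assumption on local minima, for unspecified values of two stopping parameters. This paper removes the assumption and bounds the parameters in a smoothed model. The constraints are of class $C^r$, $r\ge6$, on an interval and satisfy the Slater condition. Their right-hand sides are perturbed by a small Gaussian Fourier series with $C^r$ paths. With high probability, the algorithm returns the exact solution of the perturbed problem after polynomially many exchanges. The polynomial involves the number of constraint rows, a bound on the data, and the reciprocals of the noise level and the failure probability. Its degree is large, but depends only on $r$. The local search can also be replaced by a Newton iteration that converges quadratically from its first step. Without the perturbation, every choice of the stopping parameters can fail, even for $C^\infty$ data.

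**Index Terms**—Semi-infinite programming, dual parameterization, smoothed analysis, exact termination.

## I. INTRODUCTION

Filter bank design [1], antenna array design [2] and sparse spike recovery [3] all lead to quadratic programs with a continuum of linear constraints. The locations of the active constraints are unknown, so a fixed discretization usually gives only an approximate solution. The dual parameterization method [4] treats these locations as variables. The resulting dual problem is finite dimensional but nonconvex, and it needs a good starting point.

In [1], the starting point is produced by an exchange procedure that holds at most $S+2$ index points, where $S$ is the number of variables. Theorem 1 of [1] states that this procedure converges. It also states that the final local search is exact if the parameterized duals have finitely many local minima and a tolerance $\varepsilon$ and an iteration threshold $N$ are chosen suitably. Since a point of zero weight can be moved freely, the hypothesis has to be read as a condition on local minimum *values*.

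Several stronger results are now known for related methods. A global $O(1/i)$ rate was proved in [5] and [6], and local linear rates in [7] and [8]. Finite termination with a local search in every iteration was proved in [3], and local quadratic convergence of a hybrid method in [9].

However, the rates in [5] and [6] do not give an exact solution. The results in [3] and [7]–[9] assume a nondegenerate solution, and their constants depend on its unknown curvatures and multipliers. Nondegeneracy is generic in several settings [10], [11], but genericity does not bound these constants. Deciding a priori when to pass from exchanges to a continuous method is described as an open problem in [7, Sec. 1.4.2].

In this paper, an a priori rule is obtained for randomly perturbed smooth constraints on an interval. It is shown that, with high probability, an inverse polynomial gap separates the optimal value from every other stationary value of every parameterized dual. Hence polynomial values of $1/\varepsilon$ and $N$ suffice. No finiteness or nondegeneracy assumption is made, and $S$ enters the bound only through the norms of the data.

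The closest precedent is the smoothed analysis of termination for finite linear programs by Spielman and Teng [12]. Our margin estimate follows the isolation lemma [13] and the winner and loser gaps of [14]. In a continuum, however, neighboring constraints receive almost the same noise. Active points may cluster or become flat, and the optimizer moves in response to the noise that should prevent this. We bound that response by the monotonicity of the multipliers. A single high-frequency noise coefficient then limits the size of each cluster independently of $S$. The remaining degeneracies are excluded by covering arguments in the spirit of Yomdin's quantitative Sard theorem [15].

Section II gives the model, and Section III the algorithm and the results. Section IV shows that the perturbation cannot be omitted, and Section V concludes. The longer proofs are in the appendices.

## II. PROBLEM FORMULATION

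The cost in [1] is $\frac12x^TQx+b^Tx$ plus a constant, with $Q$ positive definite. The substitution $x\mapsto Q^{1/2}(x+Q^{-1}b)$ preserves the form of the constraints and changes the primal and dual costs only by constants. Each frequency band can be rescaled to $[0,1]$ and listed in separate rows. We therefore consider the following problem.

**Problem (P)**
$$\min_{x\in\mathbb R^S}\ J(x)=\tfrac12\|x\|^2\quad\text{subject to}\quad g(x,\omega)=A(\omega)x-c(\omega)\le0,\quad\omega\in[0,1].$$

The rows of $A$ are $a_1^T,\dots,a_m^T$. We write $\|c\|_{C^r}$ for the largest absolute value of any derivative of order at most $r$ of any entry of $c$. The nominal right-hand side is $c^0$.

**Assumption 1.** There are integers $r\ge6$ and $L\ge2$ such that:

- $A$ and $c^0$ are of class $C^r$, with $\|a_j^{(l)}(\omega)\|\le L$ for all $j$, $\omega$ and $l\le r$, and $\|c^0\|_{C^r}\le L$;
- some $x_0$ with $\|x_0\|\le L$ satisfies $a_j(\omega)^Tx_0-c_j^0(\omega)\le-1/L$ for all $j$ and $\omega$.

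In FIR design the data are trigonometric polynomials, so the derivative bounds grow polynomially with the filter lengths and the sizes of the normalized coefficients.

The right-hand side of **P** is $c=c^0+\sigma\xi$, where $0<\sigma\le1$ and
$$\xi_j(\omega)=\sum_{\ell\ge0}(1+\ell)^{-r-1}\big(u_{j\ell}\cos\ell\omega+v_{j\ell}\sin\ell\omega\big).\tag{1}$$
The coefficients $u_{j\ell}$, $v_{j\ell}$ are independent standard normal variables.

After $r$ differentiations, the coefficients in (1) have standard deviation $O(1/\ell)$, so the differentiated series converges uniformly almost surely [16]. By Fernique's theorem [17], $\mathbb E\exp(\|\xi_j\|_{C^r}^2/C)\le2$ for some $C$. Here and below, $C$ denotes positive constants that depend only on $r$. Define
$$\mathcal C=\{c:\|c-c^0\|_{C^r}\le 1/(2L)\}.$$
Then
$$\Pr(c\notin\mathcal C)\le2m\exp\big(-1/(C\sigma^2L^2)\big).\tag{2}$$

For $c\in\mathcal C$, the Slater condition holds. Let $x^*$ be the solution of **P**, let $J^*=J(x^*)$, and let $s=-g(x^*,\cdot)$ be the slack. A pair $(j,t)$ is *active* if $s_j(t)=0$, and *interior* if $0<t<1$.

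## III. EXACT TERMINATION OF THE DUAL PARAMETERIZATION ALGORITHM

For $\nu=\sum_{i=1}^k\mu_i\delta_{\omega_i}$ with $\mu_i\in\mathbb R^m_+$, put $x(\nu)=-\sum_iA(\omega_i)^T\mu_i$. Let $|\nu|$ be the sum of all the weights $\mu_{ij}$. After elimination of $x$, the parameterized dual reads as follows.

**Problem (PDP$_k$)**
$$\min_{\mu_i\ge0,\ \omega_i\in[0,1]}\ \Phi(\nu)=\tfrac12\|x(\nu)\|^2+\sum_{i=1}^kc(\omega_i)^T\mu_i .$$

Fixing the points in a finite set $Z$ gives the convex problem **PDP**$(Z)$, which is the dual of **P** restricted to $Z$. Completing the square gives, for every $z\in\mathbb R^S$,
$$J(z)+\int g(z,\cdot)^Td\nu=-\Phi(\nu)+\tfrac12\|z-x(\nu)\|^2.\tag{3}$$
With $z=x^*$, this shows that the *excess* $e(\nu)=\Phi(\nu)+J^*$ satisfies
$$e(\nu)=\int s^Td\nu+\tfrac12\|x(\nu)-x^*\|^2\ge0.\tag{4}$$
Under the Slater condition there is a *multiplier*, that is, a finitely supported $\nu^*$ that weights only active pairs and satisfies $x(\nu^*)=x^*$ [4], [1, Lemmas 1 and 4]. Its excess is zero.

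With $x=x(\nu)$ and a prime denoting $\partial/\partial\omega$, we have $\partial\Phi/\partial\mu_{ij}=-g_j(x,\omega_i)$ and $\partial\Phi/\partial\omega_i=-\mu_i^Tg'(x,\omega_i)$. We call $\nu$ *stationary* if, for each $i$,
$$g_j(x,\omega_i)=0\ \text{ when }\mu_{ij}>0,\qquad \mu_i^Tg'(x,\omega_i)(t-\omega_i)\le0\ \text{ for all }t\in[0,1].\tag{5}$$
Every local minimum and every KKT point of **PDP**$_k$ is stationary.

The following is the algorithm of [1], started at the unconstrained minimizer.

**Algorithm 1**

- *Step 1.* Fix $\varepsilon>0$, an integer $N$, and finite grids $\Delta_i\subset[0,1]$ with $d_i=\max_{\omega\in[0,1]}\operatorname{dist}(\omega,\Delta_i)\to0$. Set $i=0$, $E=\emptyset$ and $\nu=0$.
- *Step 2.* Increase $i$ by one, and let $\varpi$ maximize $\max_jg_j(x(\nu),\cdot)$ over $\Delta_i$. If the maximum is below $\varepsilon$, go to Step 5 when $i\ge N$, and repeat Step 2 otherwise.
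- *Step 3.* Solve **PDP**$(Z)$ for $Z=E\cup\{\varpi\}$.
- *Step 4.* Let $\nu$ be a solution supported on a set $E\subset Z$ of at most $S+1$ points [1, Lemma 5]. Return to Step 2.
- *Step 5.* Run a local search on **PDP**$_k$, $k=|E|$, from $\nu$. Output $x(\hat\nu)$, where $\hat\nu$ is the point found.

We require only that $\hat\nu$ be stationary and that $\Phi(\hat\nu)\le\Phi(\nu)$. From now on, $B=L^3$.

**Lemma 1.** *Let $c\in\mathcal C$.*

1. *We have $\|x^*\|\le L$, and $\|g(x,\cdot)\|_{C^r}\le B$ whenever $\|x\|\le L$.*
2. *If $\Phi(\nu)\le0$, then $|\nu|\le B$. This applies to every multiplier.*
3. *If $\bar c\in\mathcal C$ has solution $\bar x^*$ and multiplier $\bar\nu^*$, then*
$$\|x^*-\bar x^*\|^2\le-\int(c-\bar c)^Td(\nu^*-\bar\nu^*).\tag{6}$$

*Proof.* Part 1 holds because $x_0$ is feasible and $L^2+L+1/(2L)\le B$. For part 2, (3) with $z=x_0$ gives $L^2/2-|\nu|/(2L)\ge0$. For part 3, feasibility and complementarity give $\int(s-\bar s)^Td(\nu^*-\bar\nu^*)\le0$. Substituting $s=c-Ax^*$, $x^*=-\int A^Td\nu^*$ and their barred versions yields (6). ∎

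Inequality (6) is the usual monotonicity of multipliers. It will limit how much of the noise the optimizer can cancel.

**Lemma 2.** *Let $c\in\mathcal C$ and $d=\sup_{i\ge N}d_i$. Algorithm 1 executes Step 3 at most $L^4/\varepsilon^2$ times and Step 2 at most $N+L^4/\varepsilon^2$ times. It enters Step 5 with $e(\nu)\le B(\varepsilon+Bd)$.*

*Proof.* Let an exchange replace $x$ by $x_+$. The point $x$ has minimum norm under the constraints indexed by $E$, and $x_+$ satisfies these constraints. Hence
$$J(x_+)-J(x)\ge\tfrac12\|x_+-x\|^2\ge\varepsilon^2/(2L^2).$$
All iterates have $0\le J\le J^*\le L^2/2$, which gives the two counts. At Step 5, $x=x(\nu)$ violates no constraint by more than $\varepsilon+Bd$. Thus (3), applied to $\nu^*$ and $z=x$, gives $J^*\le J(x)+B(\varepsilon+Bd)$. Finally, $J(x)=-\Phi(\nu)$ by duality. ∎

This lemma is the standard estimate for exchange methods. To obtain exactness from it, we need a gap between the stationary values.

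An *$h$-defect* is any of the following:

- (a) an interior active pair $(j,t)$ with $s_j''(t)\le h$;
- (b) an active pair $(j,t)$ with $\min(t,1-t)\le h$ and $|s_j'(t)|\le h$;
- (c) two interior active pairs $(j,t)$ and $(j',t')$ with $j\ne j'$ and $|t-t'|\le h$.

When $1/h$ is an integer, let $G_h=\{0,h,2h,\dots,1\}$. For an integer $1/\kappa\ge2$, put
$$\rho=\kappa/(8B),\qquad\eta=\rho^{r+3},\qquad\gamma=\eta^2/(2B^2).\tag{7}$$
For $\tau\in G_\rho$, let $x_{j,\tau}$ solve **P** after the constraints of row $j$ with $|\omega-\tau|<2\rho$ have been deleted. Define the *margin*
$$V_{j,\tau}=\max\{g_j(x_{j,\tau},\omega):\ \omega\in[0,1],\ |\omega-\tau|\le\rho\}.$$
We call $c\in\mathcal C$ *$\kappa$-regular* if it has no $\kappa$-defect and $|V_{j,\tau}|\ge\eta$ for all $j$ and all $\tau\in G_\rho$.

**Lemma 3.** *Let $c$ be $\kappa$-regular.*

1. *If $s_j(\omega)<\eta$, then row $j$ has an active point at distance less than $3\rho$ from $\omega$.*
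2. *If $e(\nu)<\gamma$ and $(j,t)$ is active, then $\mu_{ij}>0$ and $|\omega_i-t|<3\rho$ for some $i$.*
3. *If $\nu$ is stationary and $e(\nu)<\gamma$, then $x(\nu)=x^*$ and $e(\nu)=0$.*

*Proof.* 1) Choose $\tau\in G_\rho$ within $\rho$ of $\omega$. If none of the deleted constraints were active, $\nu^*$ would be a multiplier of the relaxed problem. Then $x_{j,\tau}=x^*$ and $-\eta<V_{j,\tau}\le0$, contrary to regularity.

2) Choose $\tau\in G_\rho$ within $\rho$ of $t$, and put $z=x_{j,\tau}$. The maximum of $g_j(x^*,\omega)$ over $|\omega-\tau|\le\rho$ is zero, so $\eta\le|V_{j,\tau}|\le B\|z-x^*\|$. Since $x^*$ is feasible for the relaxed problem,
$$J^*-J(z)\ge\tfrac12\|z-x^*\|^2\ge\gamma.$$
If $\nu$ put no weight on the deleted constraints, (3) would give $-\Phi(\nu)\le J(z)$, and hence $e(\nu)\ge\gamma$.

3) Put $x=x(\nu)$ and $\hat s=-g(x,\cdot)$. By (4), $\|x-x^*\|<\eta/B$, so $\|\hat s-s\|_{C^r}<\eta\le\kappa/8$. We claim that $\hat s_j(t)\ge0$ for every active pair $(j,t)$.

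Take $i$ from part 2. Each row $l$ with $\mu_{il}>0$ has $\hat s_l(\omega_i)=0$, and so $s_l(\omega_i)<\eta$. By part 1, it has an active point $t_l$ with $|t_l-t|<6\rho<\kappa$.

Suppose that $t$ is interior. Since (b) is excluded, $\min(t,1-t)>\kappa$, so each $t_l$ is interior. Since (c) is excluded, only row $j$ has weight at $\omega_i$. Thus (5) gives $\hat s_j(\omega_i)=0$ and $\hat s_j'(\omega_i)(t-\omega_i)\ge0$. Since (a) is excluded, $\hat s_j''\ge\kappa-3B\rho-\eta>0$ between $\omega_i$ and $t$. By convexity, $\hat s_j(t)\ge0$.

Suppose that $t=0$; the case $t=1$ is symmetric. Since (b) is excluded, each $t_l$ equals $0$ and $s_l'(0)>\kappa$. Hence $\hat s_l'(\omega_i)>0$ for every row weighted at $\omega_i$. Now (5) forces $\omega_i=0$, so $\hat s_j(0)=0$. This proves the claim.

By the claim and (3) for $\nu^*$, we have $J(x)\ge J^*+\frac12\|x-x^*\|^2$. By (5) and (3) for $\nu$, we have $J(x)=J^*-e(\nu)$. Therefore $x=x^*$ and $e(\nu)=0$. ∎

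This lemma holds for all $k$ at once, and it takes the place of the finiteness assumption of [1]. The next lemma shows that its hypothesis is very likely to hold.

**Lemma 4.** *There is a constant $C_0=C_0(r)$ such that, for $0<\delta\le1$ and*
$$n=\lceil C_0mB^3/(\sigma\delta)\rceil,\qquad\kappa=n^{-(4r^2+r)(4r+5)},\tag{8}$$
*the probability that $c$ belongs to $\mathcal C$ but is not $\kappa$-regular is at most $\delta$.*

*Proof.* See Appendix I. ∎

**Theorem 1.** *For each $r\ge6$ there are constants $C_0$ and $K=O(r^4)$, depending only on $r$, with the following property. Let Assumption 1 hold, let $\sigma,\delta\in(0,1]$, let $c=c^0+\sigma\xi$ with $\xi$ as in (1), and put*
$$\Gamma=\Big(\frac{\sigma\delta}{C_0mL}\Big)^K.$$
*With probability at least $1-\delta-2m\exp(-1/(C_0\sigma^2L^2))$, both of the following hold.*

1. *For every $k$, every stationary point of **PDP**$_k$ with excess at most $\Gamma$ has excess zero and yields $x^*$.*
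2. *Every run of Algorithm 1 with $0<\varepsilon\le\Gamma$ and $\sup_{i\ge N}d_i\le\Gamma$ outputs exactly $x^*$.*

*In particular, one may take $\varepsilon=\Gamma$, $\Delta_i=G_{1/i}$ and $N=\lceil1/\Gamma\rceil$. The algorithm then uses one local search and at most $L^4/\Gamma^2$ quadratic programs, each on at most $S+2$ index points.*

*Proof.* See Appendix II. ∎

The exponential term accounts for noise that is large compared with the Slater margin. It is at most $\delta$ when $\sigma^{-2}\ge C_0L^2\log(2m/\delta)$. Letting $\delta\to0$ in Lemma 4 also shows that suitable $\varepsilon$ and $N$ exist for almost every $c\in\mathcal C$.

As in [1], Theorem 1 does not count the work of the local search. This work can be controlled by the classical device of merging nearby points and applying Newton's method [18]. Let $\rho$ be given by (7) and (8).

- *Step 5′.* Split $\nu$ into atoms that each carry one positive weight in one row. Merge atoms of the same row that lie within $\rho$ of each other, placing their total weight at any one of their positions. Move each merged atom that lies within $\rho$ of an endpoint to that endpoint, and fix its position. Apply Newton's method to $\Phi$ in all the weights and the remaining positions.

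**Theorem 2.** *On the event of Theorem 1, and with parameters as in its part 2, Step 5′ is well defined. Its iterates $\nu_l$ satisfy $\|x(\nu_l)-x^*\|\le2^{-2^l}$ for all $l\ge0$.*

*Proof.* See Appendix II. ∎

## IV. AN UNPERTURBED EXAMPLE

Let $S=m=1$ and $g(x,\omega)=f(\omega)-x$, where
$$f(0)=2,\qquad f(\omega)=2-\psi(1/\omega)\ \ (\omega>0),\qquad\psi(u)=e^{-u}(2+\sin4u).$$
The function $f$ is positive and of class $C^\infty$, and $x^*=2$. For each $r\ge6$, Assumption 1 holds with $x_0=3$ and some $L$.

Since $\psi'(u)=e^{-u}(4\cos4u-\sin4u-2)$, the local minima $u_l$ of $\psi$ are strict and are spaced $\pi/2$ apart. Their values decrease to zero. For large $l$, the point $t_l=1/u_l$ is therefore a local maximum of $f$ and the unique maximizer of $f$ on $[t_l,1]$.

Choose large increasing indices $l_i$, and grids with $t_{l_i}\in\Delta_i\subset[t_{l_i},1]$. The numbers $d_i$ can be made to decrease as fast as desired. Algorithm 1 then inserts only points $t_l$.

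If no point is inserted, the output is $0$. Otherwise, Step 5 starts with weight $f(t_l)$ at the last inserted point $t_l$. Any other retained point has zero weight and a smaller value of $f$. Near this configuration,
$$\Phi\ge\tfrac12|\nu|^2-f(t_l)|\nu|\ge-\tfrac12f(t_l)^2,$$
with equality at the configuration itself. It is thus a local minimum, and the search may return the infeasible point $x=f(t_l)<2$. This happens for every $\varepsilon>0$ and every $N$, and it persists under small changes of the quadratic cost.

## V. CONCLUSION

For $C^r$ constraints on an interval, $r\ge6$, with a Slater point, a small random perturbation of the right-hand sides removes the need for the finiteness assumption of [1]. With high probability, polynomially many exchanges and one local search give the exact solution of the perturbed problem, using no more than $S+2$ index points. The exponent $K$ has not been optimized and is far too large to guide practical choices of $\varepsilon$ and $N$. Finding the best exponent, and treating index sets of higher dimension, are left open.

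## APPENDIX I

*Proof of Lemma 4.* Take $C_0\ge1$ and put $\theta=mB^3/(\sigma n)\le\delta/C_0$. All events below are understood to include the condition $c\in\mathcal C$. By (6), $x^*$ depends continuously on $c$. The events are therefore projections of Borel sets, and are measurable for the completed law. For each $c\in\mathcal C$, fix one multiplier $\nu^*$.

### A. A covering estimate

Fix a smooth $\chi:\mathbb R\to[0,1]$ that equals $1$ on $[-1/4,1/4]$ and vanishes outside $(-1/2,1/2)$. For $\tau\in[0,1]$, $0<R\le1$ and $0\le l<r$, let $\varphi_{j,l}$ be the vector function whose only nonzero entry, in row $j$, is
$$\frac{(\omega-\tau)^l}{l!}\,\chi\Big(\frac{\omega-\tau}R\Big).$$
Extend it with period $2\pi$. By Parseval's identity, its coefficients in the weighted basis of (1) have $\ell^2$ norm at most $CR^{-r-1}$.

Take $q\le r$ distinct such functions, with the same $\tau$ and $R$. Project the Gaussian sequence in (1) onto the span of their coefficient sequences. This gives
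$$c=\tilde c+\sum\lambda_{j,l}\varphi_{j,l},$$
where $\lambda\in\mathbb R^q$ is Gaussian and independent of $\tilde c$. Its covariance is $\sigma^2$ times the inverse Gram matrix of these sequences. By Hadamard's inequality, its density is at most
$$\big(C/(\sigma R^{r+1})\big)^q.\tag{9}$$

Put $y_{j,l}=\int\varphi_{j,l}^Td\nu^*$. For two instances with the same $\tilde c$, (6) becomes
$$\|x^*-\bar x^*\|^2\le-(\lambda-\bar\lambda)^T(y-\bar y).\tag{10}$$

Now suppose that, for each $\tilde c$, the values of $\lambda$ that produce an event $\mathcal E$ can be divided into $M$ classes, such that any two members of a class satisfy
$$\|y-\bar y\|\le CBh,\qquad\|\lambda-\bar\lambda\|\le CB\big(h+\|x^*-\bar x^*\|\big).\tag{11}$$
By (10), $D=\|\lambda-\bar\lambda\|$ satisfies $D\le CBh+C\sqrt{B^3hD}$, so $D\le CB^3h$. Each class thus lies in a cube of side $CB^3h$. By (9) and Fubini's theorem,
$$\Pr(\mathcal E)\le M\Big(\frac{CB^3h}{\sigma R^{r+1}}\Big)^q.\tag{12}$$

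### B. Clusters have fewer than $r$ zeros

An interior zero of $s_j$ is also a zero of $s_j'$, and we count it twice. Let $h=n^{-4}$. Let $\mathcal E_1$ be the event that some $s_j$ has at least $r$ zeros in a closed subinterval of length $h$.

By Rolle's theorem, $s_j^{(r-1)}$ and $s_j^{(r-2)}$ then both vanish somewhere in this interval. The interval contains a point $\tau\in G_h$, and at that point
$$|s_j^{(r-2)}(\tau)|\le Bh^2.\tag{13}$$

Assign to each $\tau\in G_h$ one of the two functions $\varphi=n^{2-r}\cos n\omega$ and $\varphi=n^{2-r}\sin n\omega$, in such a way that $|\varphi^{(r-2)}(\tau)|\ge1/2$. Fix $j$ and $\varphi$, and condition on all coefficients in (1) except that of $\varphi$ in row $j$. Then $c_j=\tilde c_j+\lambda\varphi$, where the scalar $\lambda$ has density at most $Cn^3/\sigma$.

The values of $\lambda$ with $c\in\mathcal C$ form a compact interval. On it, let $y(\lambda)$ be the integral of $\varphi$ against row $j$ of $\nu^*$. Inequality (10) holds here too, so $y$ is nonincreasing. Also $|y|\le Bn^{2-r}\le Bh$, because $r\ge6$.

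For each $\tau$ assigned to $\varphi$, the set of $\lambda$ satisfying (13) is compact. If it is nonempty, let $I_\tau$ be its convex hull. Let $D_\tau$ be the length of $I_\tau$, and let $Y_\tau$ be the decrease of $y$ between its ends. Subtracting the values of $s_j^{(r-2)}(\tau)$ at the two ends and using (10), we get
$$\tfrac12D_\tau\le2Bh^2+B\sqrt{D_\tau Y_\tau},\qquad\text{so}\qquad D_\tau\le8Bh^2+4B^2Y_\tau.$$

A minimal subfamily of the $I_\tau$ with the same union splits into two families of disjoint intervals. By monotonicity, the $Y_\tau$ in this subfamily sum to at most $4Bh$. There are at most $2/h$ intervals, so the union has measure at most $32B^3h$. Summing over $j$ and $\varphi$ gives
$$\Pr(\mathcal E_1)\le CmB^3hn^3/\sigma=C\theta.$$

### C. Active points are separated

Put $h_1=n^{-4r^2-r}$ and $h_0=2^{-r-3}n^{-4}$, so that $h_1\le h_0$. Let $\mathcal E_2$ be the event that $\mathcal E_1$ fails and some row $j$ has two distinct active points within $h_1$ of each other.

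Choose $\tau\in G_{h_0}$ within $2h_0$ of both points. Fewer than $r$ active points of row $j$ lie within $n^{-4}/2$ of $\tau$. Hence, for some $R=2^{-i}n^{-4}$ with $0\le i<r$, none of them satisfies $R/4<|\omega-\tau|\le R/2$. The two close points lie within $R/4$ of $\tau$.

List the active points of row $j$ within $R/4$ of $\tau$ as $t_1\le\dots\le t_q$, writing interior points twice. Then $q\le r-1$. Record $j$, $\tau$, $R$, $q$, which endpoint is listed (if any), and the places of the two close points in the list. There are at most $Cmn^4$ such records. Fix one, and use the directions $\varphi_{j,0},\dots,\varphi_{j,q-1}$.

The positions of the listed interior points and the weights of all listed points form $q$ real parameters. Form classes by rounding the positions to multiples of $h_1$ and the weights to multiples of $Bh_1$. One interior position is within $h_1$ of another listed point, so there are at most $Ch_1^{1-q}$ classes. The cutoff equals $1$ at the listed points and $0$ at all other active points of the row. Thus the first inequality in (11) holds with $h=h_1$.

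For the second inequality, take two members of one class. On $[0,1]\cap[\tau-R/4,\tau+R/4]$,
$$P(\omega):=\sum_{l<q}(\lambda_{j,l}-\bar\lambda_{j,l})\frac{(\omega-\tau)^l}{l!}=s_j(\omega)-\bar s_j(\omega)+a_j(\omega)^T(x^*-\bar x^*).$$
By the Hermite–Genocchi formula [19], a divided difference $F[t_1,\dots,t_l]$ is the integral of $F^{(l-1)}(\sum_i\beta_it_i)$ over the simplex of weights $\beta$, with total mass $1/(l-1)!$.

For $l\le q$, both $s_j[t_1,\dots,t_l]$ and $\bar s_j[\bar t_1,\dots,\bar t_l]$ vanish. Since $|t_i-\bar t_i|\le h_1$, the formula gives $|\bar s_j[t_1,\dots,t_l]|\le Bh_1$. Hence
$$|P[t_1,\dots,t_l]|\le B\big(h_1+\|x^*-\bar x^*\|\big),\qquad l=1,\dots,q.$$
Expanding the Newton form of $P$ about $\tau$ gives the second inequality in (11).

Now apply (12) and sum over the records. Since $4+4(r+1)q\le4r^2$,
$$\Pr(\mathcal E_2)\le Cm(B^3/\sigma)^rn^{4r^2}h_1\le C\theta.$$

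### D. There are no defects

Let $\mathcal E_3$ be the event that $\mathcal E_1$ and $\mathcal E_2$ fail and a $\kappa$-defect exists. Take $R=h_1$ and $h=\kappa=R^{4r+5}$. Choose $\tau\in G_h$ within $h$ of the point or points of the defect, taking the endpoint in case (b). Use the following directions.

| Case | Directions $(j,l)$ | $q$ | Classes | Choices of rows and $\tau$ |
|---|---|---|---|---|
| (a) | $(j,0),(j,1),(j,2)$ | 3 | $h^{-1}$ | at most $2m/h$ |
| (b) | $(j,0),(j,1)$ | 2 | $h^{-1}$ | $2m$ |
| (c) | $(j,0),(j,1),(j',0),(j',1)$ | 4 | $h^{-2}$ | at most $2m^2/h$ |

The classes are formed by dividing the range $[0,B]$ of each $y_{j,0}$ into intervals of length $Bh$.

Active points of one row are more than $R$ apart. So, in each row involved, the point of the defect is the only active point under the cutoff. It follows that $|y_{j,l}|\le Bh$ for $l\ge1$, which gives the first inequality in (11).

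Each listed direction has $|s_j^{(l)}(\tau)|\le2Bh$, by the definition of a defect and Lemma 1. Moreover,
$$\lambda_{j,l}-\bar\lambda_{j,l}=s_j^{(l)}(\tau)-\bar s_j^{(l)}(\tau)+a_j^{(l)}(\tau)^T(x^*-\bar x^*).$$
This gives the second inequality in (11). In each case of the table, (12) and the sum over the choices leave one factor $h$. Therefore
$$\Pr(\mathcal E_3)\le Cm^2(B^3/\sigma)^4R^{-4r-4}h=Cm^2(B^3/\sigma)^4h_1\le C\theta.$$

### E. The margins are not small

Fix $j$ and $\tau\in G_\rho$, and use the single direction $\varphi_{j,0}$ with $R=4\rho$. It vanishes on all the retained constraints, so the relaxed problem depends only on $\tilde c$. If that problem is infeasible, then $c\notin\mathcal C$. Otherwise $x_{j,\tau}$ is determined by $\tilde c$.

Row $j$ of the direction equals $1$ for $|\omega-\tau|\le\rho$. Hence $V_{j,\tau}+\lambda$ depends only on $\tilde c$. By (9),
$$\Pr(|V_{j,\tau}|<\eta)\le C\eta/(\sigma\rho^{r+1}).$$
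The sum over at most $2m/\rho$ pairs $(j,\tau)$ is at most $Cm\rho/\sigma\le C\theta$.

Outside the events of parts B–E, $c$ is $\kappa$-regular. Their total probability is at most $C\delta/C_0$, which is at most $\delta$ for $C_0$ large enough. ∎

## APPENDIX II

*Proof of Theorem 1.* Enlarge $C_0$ so that it exceeds the constant in (2). By (2) and Lemma 4, $c$ is $\kappa$-regular with the stated probability.

By (7) and (8), $\eta\ge n^{-O(r^4)}$. For any absolute constant $K_1$, we can thus choose $K=O(r^4)$ so that $\Gamma\le\eta^{K_1}$. Each of $m$, $B$, $1/\kappa$ and $1/\rho$ is at most $1/\eta$. In particular, $2B^2\Gamma<\gamma$ when $K_1$ is large enough.

Part 1 now follows from Lemma 3. For part 2, Lemma 2 gives $e(\hat\nu)\le e(\nu)\le2B^2\Gamma<\gamma$, and Lemma 3 gives $x(\hat\nu)=x^*$. The number of quadratic programs is bounded in Lemma 2. ∎

*Proof of Theorem 2.* We increase $K_1$ as needed. Since there is no $\kappa$-defect, each active pair $(j,t)$ has either $s_j''(t)>\kappa$ and $\min(t,1-t)>\kappa$, or lies at an endpoint with inward slope greater than $\kappa$. Hence active points of one row are more than $\kappa/B=8\rho$ apart, and
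$$s_j(\omega)\ge\kappa(\omega-t)^2/4\qquad\text{for }|\omega-t|\le3\rho.\tag{14}$$
Let the active pairs be $(j_i,t_i)$, $i=1,\dots,p$. Then $p\le m/\rho\le1/\eta$. Write $a_i^*=a_{j_i}(t_i)$, let $\mu_i^*$ be the weights of $\nu^*$, and put $\zeta=\eta/B^2$.

Place weights $\mu^*+w\ge0$ on the active pairs, with at least one weight equal to zero. By (4) and part 2 of Lemma 3, $\|\sum_iw_ia_i^*\|\ge\eta/B$. Removing a single weight gives $\mu_i^*\ge\zeta$. Along any unit direction or its negative, a first weight vanishes after a step of length at most $|\nu^*|\le B$. Therefore
$$\Big\|\sum_iw_ia_i^*\Big\|\ge\zeta\|w\|\qquad\text{for all }w\in\mathbb R^p.\tag{15}$$

Let $\nu$ be the measure entering Step 5′. By Lemma 2 and (4), $\alpha=\|x(\nu)-x^*\|\le2B\sqrt\Gamma$. By complementarity, each weighted pair $(j,\omega)$ of $\nu$ has $s_j(\omega)\le B\alpha<\eta$. By part 1 of Lemma 3 and (14), it lies within $\beta=2\sqrt{B\alpha/\kappa}\le\rho/2$ of an active point of its row. By part 2 of Lemma 3, every active pair has such a neighbor.

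Step 5′ therefore produces exactly one atom for each active pair, and it fixes exactly those positions that belong to endpoint pairs. The position errors are at most $\beta$. By (15) and $|\nu|\le B$, the vector of weight errors has norm at most $(\alpha+B^2\beta)/\zeta$.

Let $z$ collect the free variables, and let $z^*$ correspond to $\nu^*$. By (4), $\nabla\Phi(z^*)=0$. For weight increments $w$ and position increments $u$, with $u_i=0$ at the endpoints, the Hessian form at $z^*$ is
$$H=\Big\|\sum_i\big(w_ia_i^*+\mu_i^*u_ia_{j_i}'(t_i)\big)\Big\|^2+\sum_i\mu_i^*s_{j_i}''(t_i)u_i^2.$$
Hence $\|u\|^2\le H/(\zeta\kappa)$ and, by (15), $\zeta\|w\|\le\sqrt H+B^2\|u\|$. So the inverse Hessian has norm at most a fixed power of $1/\eta$.

The ball of radius $\min(\zeta,\kappa)$ about $z^*$ is feasible. On it, the third derivative of $\Phi$ and the first derivative of $x(\cdot)$ are bounded by a fixed polynomial in $p$ and $B$. The standard estimate for Newton's method [20, proof of Theorem 3.5] now gives a number $M$, at most a fixed power of $1/\eta$, such that
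$$\|z_{l+1}-z^*\|\le M\|z_l-z^*\|^2,\qquad\|x(\nu_l)-x^*\|\le M\|z_l-z^*\|$$
whenever $\|z_l-z^*\|\le1/M$.

For a sufficiently large absolute $K_1$, the position and weight bounds above give $\|z_0-z^*\|\le1/(2M)$. By induction, $M\|z_l-z^*\|\le2^{-2^l}$ for all $l$. ∎

## REFERENCES

[1] C. Y.-F. Ho, B. W.-K. Ling, Y.-Q. Liu, P. K.-S. Tam and K.-L. Teo, "Efficient algorithm for solving semi-infinite programming problems and their applications to nonuniform filter bank designs," *IEEE Transactions on Signal Processing*, vol. 54, 2006.

[2] H. H. Dam, Y. Liu, K. L. Teo and S. Nordholm, "Semi-infinite quadratic optimization method using dual parametrization with application to antenna array," *Optimization*, vol. 55, pp. 3–18, 2006.

[3] Q. Denoyelle, V. Duval, G. Peyré and E. Soubies, "The sliding Frank–Wolfe algorithm and its application to super-resolution microscopy," *Inverse Problems*, vol. 36, 2020.

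[4] S. Ito, Y. Liu and K. L. Teo, "A dual parametrization method for convex semi-infinite programming," *Annals of Operations Research*, vol. 98, pp. 189–213, 2000.

[5] M. Cerulli, A. Oustry, C. D'Ambrosio and L. Liberti, "Convergent algorithms for a class of convex semi-infinite programs," *SIAM Journal on Optimization*, vol. 32, 2022.

[6] A. Oustry and M. Cerulli, "Convex semi-infinite programming algorithms with inexact separation oracles," *Optimization Letters*, vol. 19, pp. 437–462, 2025.

[7] A. Flinth, F. de Gournay and P. Weiss, "On the linear convergence rates of exchange and continuous methods for total variation minimization," *Mathematical Programming*, vol. 190, pp. 221–257, 2021; arXiv:1906.09919.

[8] K. Pieper and D. Walter, "Linear convergence of accelerated conditional gradient algorithms in spaces of measures," *ESAIM: Control, Optimisation and Calculus of Variations*, vol. 27, 2021.

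[9] A. Hnatiuk and D. Walter, "Lazifying point insertion algorithms in spaces of measures," arXiv:2508.03459, 2025.

[10] H. Th. Jongen and G. Zwier, "On regular semi-infinite optimization," in *Infinite Programming*, Springer, 1985.

[11] J. Bolte, A. Daniilidis and A. S. Lewis, "Generic optimality conditions for semialgebraic convex programs," *Mathematics of Operations Research*, vol. 36, 2011.

[12] D. A. Spielman and S.-H. Teng, "Smoothed analysis of termination of linear programming algorithms," *Mathematical Programming*, vol. 97, 2003.

[13] K. Mulmuley, U. V. Vazirani and V. V. Vazirani, "Matching is as easy as matrix inversion," *Combinatorica*, vol. 7, 1987.

[14] R. Beier and B. Vöcking, "Typical properties of winners and losers in discrete optimization," *SIAM Journal on Computing*, vol. 35, 2006.

[15] Y. Yomdin, "The geometry of critical and near-critical values of differentiable mappings," *Mathematische Annalen*, vol. 264, 1983.

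[16] J.-P. Kahane, *Some Random Series of Functions*, 2nd ed., Cambridge University Press, 1985.

[17] V. I. Bogachev, *Gaussian Measures*, American Mathematical Society, 1998.

[18] R. Hettich and K. O. Kortanek, "Semi-infinite programming: theory, methods, and applications," *SIAM Review*, vol. 35, pp. 380–429, 1993.

[19] C. de Boor, "Divided differences," *Surveys in Approximation Theory*, vol. 1, 2005.

[20] J. Nocedal and S. J. Wright, *Numerical Optimization*, 2nd ed., Springer, 2006.
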